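# POISSON NOISE BOUNDS THE NUMBER OF COORDINATES THAT SURVIVE SAFE SCREENING IN SPARSE KULLBACK-LEIBLER REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safe screening never discards a useful coordinate, but guarantees on how many useless ones it discards depend on unknown margins. We bound the distribution of these margins in $\ell_1$-regularized Kullback-Leibler regression. The dictionary and the regularization parameter are fixed, and the only randomness is the Poisson noise in the counts.

Suppose that the solution is sparse with high probability, that each column is separated by a constant $\gamma$ from sparse combinations of the others, and that the leverage of a single count is small enough. Let $K\ge1$ be the mean number of nonzero coordinates out of $n$. Then, for any solver, a duality gap of order $\gamma^2/\log(n/K)$ leaves $O(K)$ coordinates on average. A gap of order $\gamma^2/(K^2\log(n/K))$ leaves exactly the support with probability close to one.

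Both facts follow from one inequality, which holds for every non-negative dictionary and is asymptotically exact on an example. We also prove a two-sided version for the Lasso with Gaussian noise.

***Index Terms*—** Safe screening, KL divergence, Poisson noise, support identification, anti-concentration.

## 1. INTRODUCTION

Photon counts and word counts are commonly modeled as independent Poisson variables, $\mathbf y\sim\mathrm{Poisson}(\boldsymbol\mu)$. A sparse representation of $\mathbf y$ in a dictionary $\mathbf A\in\mathbb R_+^{m\times n}$ can be obtained by minimizing the $\ell_1$-regularized Kullback-Leibler (KL) divergence. Up to an additive constant, this problem is

$$\mathbf x^\star\in\operatorname*{argmin}_{\mathbf x\in\mathbb R^n_+}\;P_{\mathbf y}(\mathbf x):=\sum_{i=1}^m\Big([\mathbf{Ax}]_i-y_i\log([\mathbf{Ax}]_i+\epsilon)\Big)+\lambda\sum_{j=1}^n x_j,\tag{1}$$

with $\lambda>0$ and $\epsilon\ge0$.

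Dantas, Soubies and Févotte [1] brought safe screening [2, 3, 4] to problem (1). Their rule uses the duality gap to certify that some coordinates of $\mathbf x^\star$ vanish, and deleting those coordinates gave substantial speedups in their experiments. Smaller safe regions have since been built for this and related problems [5, 6].

These works prove that screening is safe. How much it removes at a given gap depends on the *margins*, that is, on the slacks of the dual constraints at the optimum. The identification bounds of Ndiaye, Fercoq and Salmon [7], like those of [8], are expressed through the smallest positive margin. This quantity is unknown before the problem is solved, and it can be arbitrarily small.

In this paper, we show that the Poisson noise itself controls the margins. Let $K$ be the mean size of the support and $\Phi$ the standard normal distribution function. Once the gap is below $g\le1/100$, the set $\mathcal A_g$ of coordinates that can survive our test satisfies

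$$\mathbb E|\mathcal A_g|\le n\,\Phi\Big(\Phi^{-1}\big(K/n+\eta\big)+\frac{5(\sqrt g+C\rho)}{\gamma}\Big)+5n\eta .\tag{2}$$

Here $C$ is universal, and the other parameters are as follows.

- $\eta$ bounds the probability that the solution has more than $s$ nonzero entries.
- $\gamma$ is the smallest squared distance from a normalized column to the span of $2s$ others.
- $\rho$ accounts for the discreteness of the counts. It is at most $(s\log n+\log\frac1\eta)/\sqrt{\min_i\mu_i}$, and it can be small even when most counts are zero.

When $\rho$ and $n\eta$ are small, (2) bounds the mean number of inactive survivors by a fraction of the *support size*, and $n$ enters only through logarithms. The mean $\boldsymbol\mu$ need not be of the form $\mathbf{Ax}+\epsilon$, and $\lambda$ is any fixed value. For coherent dictionaries, (2) holds with $\gamma=1$ if $K$ counts the columns that overlap an active column.

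Earlier results on margins are qualitative or need a different setting. For the Lasso, non-degeneracy is known for almost every observation, without a quantitative bound [9, 10]. Quantitative bounds are known under an irrepresentability condition, which excludes false positives [11], and for Gaussian random dictionaries [12]. Smoothed analysis bounds such slacks after a continuous random perturbation of the input [13, 14]. To our knowledge, no bound of the form (2) was known for a fixed dictionary, even for the Lasso.

Our proof adds a few random counts along a nearly active column. We show that this activates the column and changes the law of $\mathbf y$ only slightly. Comparing a distribution with a shifted copy is a classical device in smoothed analysis [13, 14] and asymptotic statistics [15]. Here the shift must stay on the integer lattice, and the support may change along the way.

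Section 2 bounds the distribution of the margins. Section 3 gives the screening algorithm and proves (2). Section 4 treats examples, sharpness and the Lasso.

**Notations.** Products and quotients of vectors are entry-wise, and $\|\mathbf f\|_\mu^2=\sum_i\mu_if_i^2$. Terms multiplied by a zero count are zero. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants. We set

$$\Psi_t(p)=\Phi(\Phi^{-1}(p)+t),$$

with $\Psi_t(p)=1$ if $p\ge1$ or $t=\infty$. We assume that $n\ge2$, that $\mathbf A$ has no zero row or column, and that every $\mu_i$ is positive.

## 2. MARGINS OF THE KL-$\ell_1$ PROBLEM

### 2.1. The Margins and Their Parameters

For each count vector $\mathbf y$, fix any solution $\mathbf x^\star(\mathbf y)$ of (1), and let $S(\mathbf y)$ be its support. The optimality conditions are

$$\nabla P_{\mathbf y}(\mathbf x^\star)\ge\mathbf 0,\qquad\langle\mathbf x^\star,\nabla P_{\mathbf y}(\mathbf x^\star)\rangle=0 .$$

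Hence solutions $\mathbf x,\mathbf x'$ for any two data vectors $\mathbf y,\mathbf y'$ satisfy

$$\langle\mathbf x-\mathbf x',\nabla P_{\mathbf y}(\mathbf x)-\nabla P_{\mathbf y'}(\mathbf x')\rangle\le0.\tag{3}$$

Let $\bar{\mathbf x}$ solve the noiseless problem, in which $\mathbf y=\boldsymbol\mu$, and let $\bar{\mathbf z}=\mathbf A\bar{\mathbf x}+\epsilon>\mathbf 0$. We normalize the columns $\mathbf a_j$ by

$$\sigma_j=\|\mathbf a_j/\bar{\mathbf z}\|_\mu,\qquad\mathbf b_j=\frac{\mathbf a_j}{\sigma_j\bar{\mathbf z}},\qquad\mathbf B=[\mathbf b_1,\dots,\mathbf b_n].$$

The *margin* of coordinate $j$ is

$$M_j=\frac{\nabla_jP_{\mathbf y}(\mathbf x^\star)}{\sigma_j}=\frac{\lambda(1-\mathbf a_j^{\mathsf T}\boldsymbol\theta^\star)}{\sigma_j}\ge0,$$

where $\boldsymbol\theta^\star$ is the dual solution of [1]. It is the dual slack measured in units of the noise. Our bounds involve three kinds of parameters.

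**Sparsity.** Choose an integer $s\ge1$ and $\eta\in(0,1/2]$ with $\mathbb P(|S(\mathbf y)|>s)\le\eta$. The choice $s=n$ is always allowed. Set
$$D=s\log n+\log(1/\eta)>1.$$

**Leverage.** Let $\mathcal V$ be the union of the subspaces spanned by $\mathbf A\bar{\mathbf x}/\bar{\mathbf z}$ and at most $2s+1$ columns of $\mathbf B$. Set

$$h=\sup_{\mathbf f\in\mathcal V\setminus\{\mathbf 0\}}\frac{\|\mathbf f\|_\infty}{\|\mathbf f\|_\mu},\qquad\kappa=h\sqrt D,\qquad\rho=hD.$$

**Separation.** For each $j$, choose any set $\mathcal J_j\ni j$ of neighboring indices, and set

$$\gamma_j=\inf\big\{\|\mathbf{Bv}\|_\mu^2:\ \|\mathbf v\|_0\le2s+1,\ v_j\ge1,\ v_k\ge0\text{ for }k\in\mathcal J_j\big\}\le1,$$

$$p_j=\mathbb P\big(S(\mathbf y)\cap\mathcal J_j\ne\emptyset\big).$$

The basic choice is $\mathcal J_j=\{j\}$. Then $p_j$ is the probability that $j$ is active, and $\gamma_j$ is the smallest squared distance from $\mathbf b_j$ to the span of at most $2s$ other columns.

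In Sections 2.2–2.4 we assume $\kappa\le\kappa_0$, where $\kappa_0$ is a sufficiently small universal constant. Theorem 1 will not need this assumption.

### 2.2. Localization of the Solution

**Lemma 1.** *Let $\boldsymbol\zeta\sim\mathrm{Poisson}(\boldsymbol\nu)$ with $\boldsymbol\nu\le\alpha\boldsymbol\mu$. With probability at least $1-\eta$, every $\mathbf f\in\mathcal V$ satisfies*

$$|\langle\boldsymbol\zeta-\boldsymbol\nu,\mathbf f\rangle|\lesssim(\sqrt{\alpha D}+\rho)\|\mathbf f\|_\mu,\qquad|\langle\boldsymbol\zeta-\boldsymbol\nu,\mathbf f^2\rangle|\lesssim h(\sqrt{\alpha D}+\rho)\|\mathbf f\|_\mu^2 .$$

*Proof.* For fixed $\mathbf w$, Bernstein's inequality for Poisson variables [16] gives

$$|\langle\boldsymbol\zeta-\boldsymbol\nu,\mathbf w\rangle|\le\sqrt{2u\langle\boldsymbol\nu,\mathbf w^2\rangle}+u\|\mathbf w\|_\infty/3$$

with probability at least $1-2e^{-u}$. If $\mathbf f\in\mathcal V$ and $\|\mathbf f\|_\mu=1$, then both $\mathbf w=\mathbf f$ and $\mathbf w=\mathbf f^2/h$ satisfy $\langle\boldsymbol\nu,\mathbf w^2\rangle\le\alpha$ and $\|\mathbf w\|_\infty\le h$.

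The set $\mathcal V$ is a union of at most $n^{2s+1}$ subspaces of dimension at most $2s+2$. The unit sphere of each has a $1/4$-net with at most $9^{2s+2}$ points. The maximum modulus of a linear or quadratic form on the sphere is at most twice its maximum modulus on the net. We conclude by a union bound with $u=\log(4n^{2s+1}9^{2s+2}/\eta)\lesssim D$. □

Take $\alpha=1$ and note that $\rho=\kappa\sqrt D\le\sqrt D$. With probability at least $1-\eta$, the vector $\boldsymbol\zeta=\mathbf y$ then satisfies

$$|\langle\boldsymbol\zeta-\boldsymbol\mu,\mathbf f\rangle|\lesssim\sqrt D\,\|\mathbf f\|_\mu,\qquad|\langle\boldsymbol\zeta-\boldsymbol\mu,\mathbf f^2\rangle|\lesssim\kappa\|\mathbf f\|_\mu^2\qquad\text{for all }\mathbf f\in\mathcal V.\tag{4}$$

**Lemma 2.** *Let the count vector $\boldsymbol\zeta$ satisfy (4) and $|S(\boldsymbol\zeta)|\le s$. Write $\mathbf A\mathbf x^\star(\boldsymbol\zeta)+\epsilon=\bar{\mathbf z}(1+\mathbf f)$. Then $\mathbf f\in\mathcal V$, $\|\mathbf f\|_\mu\lesssim\sqrt D$ and $\|\mathbf f\|_\infty\lesssim\kappa$.*

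*Proof.* We have $\mathbf f=\mathbf A(\mathbf x^\star(\boldsymbol\zeta)-\bar{\mathbf x})/\bar{\mathbf z}\in\mathcal V$. Inequality (3) for the data $\boldsymbol\zeta$ and $\boldsymbol\mu$ reads $\langle\mathbf f,\boldsymbol\mu-\boldsymbol\zeta/(1+\mathbf f)\rangle\le0$, that is,

$$\sum_i\frac{\zeta_if_i^2}{1+f_i}\le\langle\boldsymbol\zeta-\boldsymbol\mu,\mathbf f\rangle .$$

Whenever $\zeta_i>0$, we have $0<1+f_i\le1+h\|\mathbf f\|_\mu$. Also $\langle\boldsymbol\zeta,\mathbf f^2\rangle\ge\|\mathbf f\|_\mu^2/2$ by (4). Bounding the right-hand side by (4) gives

$$\|\mathbf f\|_\mu\lesssim\sqrt D\,(1+h\|\mathbf f\|_\mu)=\sqrt D+\kappa\|\mathbf f\|_\mu .$$

The last term is absorbed when $\kappa_0$ is small. Finally, $\|\mathbf f\|_\infty\le h\|\mathbf f\|_\mu\lesssim\kappa$. □

### 2.3. Activating a Column by Adding Counts

Fix $j$ and a number $\tau$ with $\rho\le\tau\le3\sqrt D$. Define

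$$\mathbf y'=\mathbf y+\boldsymbol\Delta,\qquad\boldsymbol\Delta\sim\mathrm{Poisson}(\tau\boldsymbol\mu\mathbf b_j)\ \text{ independent of }\mathbf y.\tag{5}$$

The intensity of $\boldsymbol\Delta$ is non-negative because $\mathbf A$ is. By superposition, $\mathbf y'\sim\mathrm{Poisson}(\boldsymbol\mu(1+\tau\mathbf b_j))$. Consider the set of count vectors

$$\mathcal E=\{\boldsymbol\zeta:\ S(\boldsymbol\zeta)\cap\mathcal J_j\neq\emptyset\ \text{ or }\ |S(\boldsymbol\zeta)|>s\}.$$

**Proposition 1.** *There is a universal constant $C_1\ge1$ such that, with probability at least $1-3\eta$,*

$$\sqrt{M_j}+C_1\sqrt\rho\le\sqrt{\gamma_j\tau}\quad\Longrightarrow\quad\mathbf y'\in\mathcal E .$$

*Proof.* Apply Lemma 1 to $\mathbf y$ with $\alpha=1$, and to $\boldsymbol\Delta$ with $\alpha=\tau h$. Recall that $\rho\le\tau$. With probability at least $1-3\eta$, we have $|S(\mathbf y)|\le s$, the vector $\mathbf y$ satisfies (4), and every $\mathbf f\in\mathcal V$ satisfies

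$$|\langle\boldsymbol\Delta-\tau\boldsymbol\mu\mathbf b_j,\mathbf f\rangle|\lesssim\sqrt{\tau\rho}\,\|\mathbf f\|_\mu,\qquad\langle\boldsymbol\Delta,\mathbf f^2\rangle\lesssim\tau h\|\mathbf f\|_\mu^2 .\tag{6}$$

We work on this event. By (6), $|\langle\boldsymbol\Delta,\mathbf f\rangle|\lesssim\tau\|\mathbf f\|_\mu$. Since $\tau\le3\sqrt D$ and $\tau h\le3\kappa$, the vector $\mathbf y'$ also satisfies (4), with larger universal constants.

Suppose that $\mathbf y'\notin\mathcal E$. Let $\mathbf x,\mathbf x'$ be the solutions for $\mathbf y,\mathbf y'$, and $\mathbf M,\mathbf M'$ their margin vectors. Both solutions are $s$-sparse. Let $\mathbf f,\mathbf f'$ be the vectors given by Lemma 2, and define

$$\mathbf v=\tau\mathbf e_j+\boldsymbol\sigma(\mathbf x-\mathbf x'),\qquad\mathbf u=\mathbf{Bv}=\tau\mathbf b_j+\mathbf f-\mathbf f',$$

where $\mathbf e_j$ is the $j$-th basis vector. The vector $\mathbf v$ is $(2s+1)$-sparse. As $\mathbf x'$ vanishes on $\mathcal J_j$, we have $v_j\ge\tau$ and $v_k\ge0$ on $\mathcal J_j$. Therefore

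$$\|\mathbf u\|_\mu\ge\tau\sqrt{\gamma_j}.\tag{7}$$

We now bound $\langle\mathbf v,\mathbf M-\mathbf M'\rangle$ from both sides. By (3) and $M_j'\ge0$,

$$\langle\mathbf v,\mathbf M-\mathbf M'\rangle\le\tau M_j.\tag{8}$$

For the lower bound, differentiating (1) gives

$$\mathbf M-\mathbf M'=\mathbf B^{\mathsf T}\Big(\frac{\mathbf y'}{1+\mathbf f'}-\frac{\mathbf y}{1+\mathbf f}\Big).$$

Set $\mathbf w=1/((1+\mathbf f)(1+\mathbf f'))$, so that $\|\mathbf w-1\|_\infty\lesssim\kappa$. Substituting $\mathbf f-\mathbf f'=\mathbf u-\tau\mathbf b_j$ yields the exact identity

$$\langle\mathbf v,\mathbf M-\mathbf M'\rangle=\langle\mathbf{yw},\mathbf u^2\rangle-\tau\langle\mathbf{yw},\mathbf b_j\mathbf u\rangle+\langle\boldsymbol\Delta,\mathbf u\rangle-\Big\langle\boldsymbol\Delta,\frac{\mathbf u\mathbf f'}{1+\mathbf f'}\Big\rangle .$$

The vectors $\mathbf u$ and $\mathbf b_j$ lie in a common subspace contained in $\mathcal V$. Using (4), its polarized form, (6) and the Cauchy–Schwarz inequality, we obtain

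$$\begin{aligned}
\langle\mathbf{yw},\mathbf u^2\rangle&\ge(1-O(\kappa))\|\mathbf u\|_\mu^2,\\
\tau\langle\mathbf{yw},\mathbf b_j\mathbf u\rangle&=\tau\langle\boldsymbol\mu,\mathbf b_j\mathbf u\rangle+O(\tau\kappa)\|\mathbf u\|_\mu,\\
\langle\boldsymbol\Delta,\mathbf u\rangle&=\tau\langle\boldsymbol\mu,\mathbf b_j\mathbf u\rangle+O(\sqrt{\tau\rho})\|\mathbf u\|_\mu,\\
\Big|\Big\langle\boldsymbol\Delta,\frac{\mathbf u\mathbf f'}{1+\mathbf f'}\Big\rangle\Big|&\le2\langle\boldsymbol\Delta,\mathbf u^2\rangle^{1/2}\langle\boldsymbol\Delta,\mathbf f'^2\rangle^{1/2}\lesssim\tau\kappa\|\mathbf u\|_\mu .
\end{aligned}$$

The two terms $\tau\langle\boldsymbol\mu,\mathbf b_j\mathbf u\rangle$ cancel, which is the reason for the intensity chosen in (5). Moreover $\kappa^2\tau=\tau h\rho\le3\kappa\rho$, so $\kappa\sqrt\tau\lesssim\sqrt\rho$. Together with (8), this gives

$$(1-O(\kappa))\|\mathbf u\|_\mu^2\le\tau M_j+O(\sqrt{\tau\rho})\|\mathbf u\|_\mu .$$

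Solving for $\|\mathbf u\|_\mu$ and using (7), we get

$$\sqrt{\gamma_j\tau}\le(1+O(\kappa))\sqrt{M_j}+O(\sqrt\rho).$$

Under the premise of the proposition, $M_j\le\tau$, so $\kappa\sqrt{M_j}\lesssim\sqrt\rho$. Thus $\sqrt{\gamma_j\tau}\le\sqrt{M_j}+O(\sqrt\rho)$, which contradicts the premise when $C_1$ is large enough. □

### 2.4. The Change of Distribution

Most columns are rarely active, so the laws of $\mathbf y$ and $\mathbf y'$ must be compared on events of small probability. A total variation bound would lose a factor of order $n/K$, up to a logarithm.

We use the following form of the Cramér-type theorem [17, Lemma 2.3]. Let $Z$ have mean 0 and variance 1, and let its cumulant of each order $r\ge3$ be at most $r!\,\beta^{r-2}$ in modulus. Then, for a universal $c>0$,

$$\Big|\log\frac{\mathbb P(\pm Z\ge x)}{\Phi(-x)}\Big|\lesssim\beta(1+x^3)\qquad\text{if }x\ge0\text{ and }\beta(1+x)\le c.$$

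The derivative of $-\log\Phi(-x)$ is at least a constant multiple of $1+|x|$ for $x\ge-1$. After reducing $c$, the two tail estimates therefore give

$$\mathbb P(Z\ge x)=\Phi\big(-x+O(\beta(1+x^2))\big)\qquad\text{if }\beta(1+|x|)\le c.\tag{9}$$

**Proposition 2.** *There is a universal constant $C_2$ such that, if $\eta\le p\le1-\eta$ and $\mathbb P(\mathbf y\in\mathcal E)\le p$, then $\mathbb P(\mathbf y'\in\mathcal E)\le\Psi_{\tau+C_2\rho}(p)$.*

*Proof.* Let $\boldsymbol\ell=\log(1+\tau\mathbf b_j)/\tau$, so that $(1-\tau h)\mathbf b_j\le\boldsymbol\ell\le\mathbf b_j$. The likelihood ratio of $\mathbf y'$ to $\mathbf y$ at a point $\boldsymbol\zeta$ is an increasing function of $\langle\boldsymbol\zeta,\boldsymbol\ell\rangle$.

Set $T=\langle\mathbf y,\boldsymbol\ell\rangle$ and $T'=\langle\mathbf y',\boldsymbol\ell\rangle$. Then $\mathbb ET'-\mathbb ET=\tau\langle\boldsymbol\mu,\mathbf b_j\boldsymbol\ell\rangle\le\tau$. The cumulants of order $r$ are $\langle\boldsymbol\mu,\boldsymbol\ell^r\rangle$ and $\langle\boldsymbol\mu(1+\tau\mathbf b_j),\boldsymbol\ell^r\rangle$. Hence both variances equal $1+O(\tau h)$, and (9) applies to the standardized variables with $\beta=2h$.

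For $|x|\le5\sqrt D$, both $h(1+x^2)$ and $\tau h|x|$ are $O(\rho)$. So, for a universal $C'$, both $\mathbb P(T-\mathbb ET\ge x)$ and $\mathbb P(T'-\mathbb ET'\ge x)$ lie between $\Phi(-x-C'\rho)$ and $\Phi(-x+C'\rho)$.

Let $q=\Phi^{-1}(p)$. Then $|q|\le\sqrt{2D}$, and $|q|+C'\rho+\tau\le5\sqrt D$ when $\kappa_0$ is small. The set

$$\mathcal F=\{\boldsymbol\zeta:\langle\boldsymbol\zeta,\boldsymbol\ell\rangle-\mathbb ET\ge-q-C'\rho\}$$

satisfies $\mathbb P(\mathbf y\in\mathcal F)\ge p\ge\mathbb P(\mathbf y\in\mathcal E)$. By the Neyman–Pearson lemma,

$$\mathbb P(\mathbf y'\in\mathcal E)\le\mathbb P(\mathbf y'\in\mathcal F)\le\mathbb P(T'-\mathbb ET'\ge-q-C'\rho-\tau)\le\Phi(q+\tau+2C'\rho).\qquad\square$$

### 2.5. Distribution of the Margins

**Theorem 1 (KL-$\ell_1$ Margin Bound).** *There is a universal constant $C$ with the following property. For every fixed $\mathbf A$, $\boldsymbol\mu$, $\lambda$ and $\epsilon$, every $j$ and every $\delta\ge0$, the parameters of Section 2.1 satisfy*

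$$\mathbb P(M_j\le\delta)\le\Psi_t(p_j+\eta)+3\eta,\qquad t=\frac{(\sqrt\delta+\sqrt{C\rho})^2}{\gamma_j}.\tag{10}$$

*Proof.* Take $C=\max\{(C_1+\sqrt{C_2})^2,\,3/\kappa_0\}$. The bound is trivial if $p_j+\eta>1-\eta$. It is also trivial if $t>3\sqrt D$, because $\Phi^{-1}(\eta)\ge-\sqrt{2D}$ and then $\Psi_t(\eta)\ge\Phi(\sqrt{2D})\ge1-\eta$.

In the remaining case, $C\rho\le t\le3\sqrt D$, so $\kappa=\rho/\sqrt D\le\kappa_0$. Choose $\tau=(\sqrt\delta+C_1\sqrt\rho)^2/\gamma_j$. Then $\rho\le\tau$ and $\tau+C_2\rho\le t\le3\sqrt D$. Proposition 1 gives

$$\mathbb P(M_j\le\delta)\le\mathbb P(\mathbf y'\in\mathcal E)+3\eta .$$

Since $\mathbb P(\mathbf y\in\mathcal E)\le p_j+\eta$, Proposition 2 completes the proof. □

**Remark 1.** *Theorem 1 applies to any sphere test. A coordinate that survives the test of [1] with radius at most $r$ has $M_j\le2\lambda r\|\mathbf a_j\|_2/\sigma_j$, so (10) bounds its survival probability for each fixed $r$. The test below adapts to the scale $\sigma_j$, which removes this ratio from the bound.*

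## 3. PROPOSED ALGORITHM

We use the dynamic scheme of [3, 1] with a test based on the diagonal of the Hessian.

### 3.1. Screening Test

Define

$$r(g)=g+\sqrt{g^2+2g},\qquad\hat\sigma_j(\mathbf x)^2=\sum_i\frac{y_ia_{ij}^2}{([\mathbf{Ax}]_i+\epsilon)^2}.$$

The next rule follows from the usual self-concordance argument [18]. An ellipsoidal safe region for a related KL problem appears in [19].

**Proposition 3.** *Let $\mathbf y$ have integer entries, and let $\mathbf x\ge\mathbf 0$ satisfy $P_{\mathbf y}(\mathbf x)-P_{\mathbf y}(\mathbf x^\star)\le g$. Then*

$$\nabla_jP_{\mathbf y}(\mathbf x)>r(g)\,\hat\sigma_j(\mathbf x)\tag{11}$$

*implies that coordinate $j$ vanishes in every solution. If (11) fails and $g\le1/100$, then $\nabla_jP_{\mathbf y}(\mathbf x^\star)\le3.6\sqrt g\,\hat\sigma_j(\mathbf x^\star)$.*

*Proof.* For $y_i\ge1$, let $\xi_i=([\mathbf{Ax}]_i+\epsilon)/([\mathbf{Ax}^\star]_i+\epsilon)$. Set $R^2=\sum_iy_i(\xi_i-1)^2$, so that $|\xi_i-1|\le R$. By optimality of $\mathbf x^\star$ and the inequality $\xi-1-\log\xi\ge(\xi-1)^2/(2\max(1,\xi))$,

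$$g\ge\sum_iy_i(\xi_i-1-\log\xi_i)\ge\frac{R^2}{2(1+R)}.$$

Hence $R\le r(g)$. The Cauchy–Schwarz inequality gives

$$|\nabla_jP_{\mathbf y}(\mathbf x)-\nabla_jP_{\mathbf y}(\mathbf x^\star)|=\Big|\sum_i\frac{y_ia_{ij}(\xi_i-1)}{[\mathbf{Ax}]_i+\epsilon}\Big|\le r(g)\,\hat\sigma_j(\mathbf x).$$

This holds for every solution $\mathbf x^\star$, which proves the first claim.

If (11) fails, then $\nabla_jP_{\mathbf y}(\mathbf x^\star)\le2r(g)\hat\sigma_j(\mathbf x)$. For $g\le1/100$ we have $r(g)\le1.52\sqrt g\le0.152$, and $\hat\sigma_j(\mathbf x)\le\hat\sigma_j(\mathbf x^\star)/(1-r(g))$. The second claim follows. □

---

**Algorithm 1** Dynamic screening with test (11)

1. Start with all coordinates in $\mathcal A$.
2. Perform a step of any solver for (1) restricted to $\mathcal A$.
3. Compute an upper bound $g$ on the suboptimality, for instance the duality gap of [1].
4. Delete from $\mathcal A$ every $j$ satisfying (11), and set these coordinates to zero.
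5. Return to step 2 until the target accuracy is reached.

---

### 3.2. Number of Surviving Coordinates

Let $\mathcal A_g$ be the set of indices $j$ for which (11) fails at *some* point of suboptimality at most $g$. This set depends on $\mathbf y$ but not on the solver. Once the bound computed in step 3 has dropped to $g$, Algorithm 1 maintains

$$S(\mathbf y)\subseteq\mathcal A\subseteq\mathcal A_g .$$

Set $\gamma=\min_j\gamma_j$ and $K=\sum_jp_j$. For $\mathcal J_j=\{j\}$, we have $K=\mathbb E|S(\mathbf y)|$.

**Theorem 2 (KL-$\ell_1$ Screening Bound).** *Let $0\le g\le1/100$ and $t=5(\sqrt g+C\rho)/\gamma$, with $C$ as in Theorem 1. Then*

$$\mathbb E|\mathcal A_g|\le n\Psi_t(K/n+\eta)+5n\eta.\tag{12}$$

*Let $\Lambda=\sqrt{2\log(n/K)}$. If $t\Lambda\le1/2$, then*

$$\mathbb E|\mathcal A_g|\le(1+2t\Lambda)K+7n\eta.\tag{13}$$

*If in addition $\mathcal J_j=\{j\}$ for all $j$, then*

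$$\mathbb P\big(\mathcal A_g\ne S(\mathbf y)\big)\le2t\Lambda K+7n\eta.\tag{14}$$

*Proof.* As in Theorem 1, (12) is trivial unless $t\le3\sqrt D$, in which case $\kappa\le\kappa_0$. By (4) and Lemma 2, with probability at least $1-2\eta$,

$$\hat\sigma_j(\mathbf x^\star)^2=\sigma_j^2\,\big\langle\mathbf y,\mathbf b_j^2/(1+\mathbf f)^2\big\rangle\le(1+O(\kappa))\sigma_j^2\le(1.1\,\sigma_j)^2 .$$

On this event, $j\in\mathcal A_g$ implies $M_j\le4\sqrt g$ by Proposition 3. Apply Theorem 1 with $\delta=4\sqrt g$, and use $(\sqrt\delta+\sqrt{C\rho})^2\le\frac54\delta+5C\rho$. This gives

$$\mathbb P(j\in\mathcal A_g)\le\Psi_t(p_j+\eta)+5\eta .$$

The function $\Psi_t$ is concave, since its derivative $\exp(-t\Phi^{-1}(p)-t^2/2)$ decreases to zero on $(0,1)$. Summing over $j$ and applying Jensen's inequality proves (12).

Next, let $Z$ be standard normal, $0<p<1$ and $q=\Phi^{-1}(p)$. Set $a=\Phi'(q)/\Phi(q)=\mathbb E[Z\mid Z\ge-q]$. Jensen's inequality gives
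$$e^{a^2}\le\mathbb E[e^{aZ}\mid Z\ge-q]\le e^{a^2/2}/p,$$
so $a\le\sqrt{2\log(1/p)}$. By concavity of $\log\Phi$,

$$\Psi_t(p)\le p\,e^{t\sqrt{2\log(1/p)}}.$$

Hence $n\Psi_t(K/n+\eta)\le(K+n\eta)e^{t\Lambda}$, an inequality which is trivial if $K/n+\eta\ge1$. As $e^{t\Lambda}\le1+2t\Lambda\le2$, we obtain (13).

Finally, $S(\mathbf y)\subseteq\mathcal A_g$, so the probability in (14) is at most $\mathbb E|\mathcal A_g|-K$. □

With $\mathcal J_j=\{j\}$, $K\ge1$ and $g\le1/100$, Theorem 2 gives two thresholds.

1. If $\sqrt g+C\rho\le\gamma/(10\Lambda)$, at most $2K+7n\eta$ coordinates remain on average.
2. If $\sqrt g+C\rho\le\alpha\gamma/(10K\Lambda)$ with $\alpha\le1$, exactly the support remains with probability at least $1-\alpha-7n\eta$.

These thresholds replace the unknown margin in the identification bounds of [7]. For example, suppose that $C\rho\le\alpha\gamma/(20K\Lambda)$, that $\Lambda\ge1$, and that the gap after $k$ iterations is at most $g_0e^{-\omega k}$. With probability at least $1-\alpha-7n\eta$, only the support remains as soon as

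$$k\ge\frac1\omega\log\frac{400\,g_0K^2\Lambda^2}{\alpha^2\gamma^2}.$$

## 4. EXAMPLES

### 4.1. Size of the Parameters

**Arbitrary dictionaries.** One always has $h\le(\min_i\mu_i)^{-1/2}$. Let $\mathcal J_j$ consist of the columns whose support meets that of $\mathbf a_j$. On the support of $\mathbf a_j$, every admissible $\mathbf v$ then satisfies $\mathbf{Bv}\ge\mathbf b_j$, so $\gamma_j=1$. Thus (12) and (13) hold with $\gamma=1$ at any level of coherence, with $K$ the mean number of columns that overlap an active one. This covers deconvolution with a compactly supported kernel on an arbitrarily fine grid.

**Low counts.** Suppose that $\bar{\mathbf x}$ is $s$-sparse and that $\|\mathbf{Bv}\|_\mu^2\ge\gamma_0\|\mathbf v\|_2^2$ for all $(3s+1)$-sparse $\mathbf v$. Then $\gamma\ge\gamma_0$ with $\mathcal J_j=\{j\}$. Let $N=\min_j\|\mathbf b_j\|_\infty^{-2}$. Since $\|\mathbf{Bv}\|_\infty\le\|\mathbf v\|_1/\sqrt N$,

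$$\rho\le D\sqrt{\frac{3s+1}{\gamma_0N}}.$$

When $\mathbf a_j/\bar{\mathbf z}$ is constant on its support, $\|\mathbf b_j\|_\infty^{-2}$ is the mean *total* count on that support. Individual intensities $\mu_i$ may therefore be far below one.

### 4.2. Sharpness

Let the columns be the indicators of $n$ disjoint blocks of $d$ rows each. Take $\mu_i=\epsilon=N/d$ and $\lambda=q\sqrt N/\epsilon$, with $q>0$ fixed. Then $\bar{\mathbf x}=\mathbf 0$, $\sigma_j=\sqrt N/\epsilon$, $h=N^{-1/2}$, and $\gamma_j=1$ with $\mathcal J_j=\{j\}$.

Let $Y_j\sim\mathrm{Poisson}(N)$ be the total count in block $j$, and $Z_j=(Y_j-N)/\sqrt N$. The problem separates over blocks, and

$$x_j^\star>0\iff Z_j>q,\qquad M_j=\max(q-Z_j,0).$$

Take $s=n$ and $\eta=1/N$, and let $N\to\infty$. Then $\rho\to0$, and both sides of (10) tend to $\Phi(\delta-q)$. Theorem 1 is therefore asymptotically exact here, whatever the value of $d$.

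Evaluating the test at $\mathbf x^\star$ also gives $\mathbb E|\mathcal A_g|\ge n\Psi_{\sqrt{2g}}(K/n)-o(1)$. So the shift in (12) has the correct order in $g$.

A discreteness term is necessary. If $N+q\sqrt N$ is an integer, then $M_j=0$ and $x_j^\star=0$ hold together with probability of order $N^{-1/2}$. The shift in (10) must thus be at least of order $h$ when $\delta=0$.

Some dependence on separation is necessary too. In any dictionary with $\mathbf a_2=(1-\beta)\mathbf a_1$ and $0<\beta<1$, we have $\nabla_2P_{\mathbf y}=\beta\lambda+(1-\beta)\nabla_1P_{\mathbf y}$. Column 2 is never active, yet its slack equals the arbitrarily small number $\beta\lambda$ whenever column 1 is active.

### 4.3. The Lasso with Gaussian Noise

With Gaussian noise the shift is deterministic. The discreteness term disappears, and a lower bound holds for every dictionary.

**Theorem 3.** *Let $\mathbf A$ be a real matrix with unit Euclidean columns, and let $\mathbf y\sim\mathcal N(\boldsymbol\mu,\mathbf I)$. Let $\mathbf x^\star$ be a measurable choice of minimizer of $\frac12\|\mathbf y-\mathbf{Ax}\|_2^2+\lambda\|\mathbf x\|_1$, with $\mathbb P(\|\mathbf x^\star\|_0>s)\le\eta$. Suppose that $\mathbf a_j$ is at squared distance at least $\gamma_j>0$ from the span of any $2s$ or fewer other columns. Set $M_j=\lambda-\mathbf a_j^{\mathsf T}(\mathbf y-\mathbf{Ax}^\star)$ and $p_j=\mathbb P(x_j^\star>0)$. Then, for $0\le\delta<2\lambda$,*

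$$\Psi_\delta(p_j)\le\mathbb P(M_j\le\delta)\le\Psi_{\delta/\gamma_j}(p_j+\eta)+\eta .$$

*Proof.* The residual is the projection of $\mathbf y$ onto the convex set $\{\mathbf r:\|\mathbf A^{\mathsf T}\mathbf r\|_\infty\le\lambda\}$. Hence $M_j$ is 1-Lipschitz in $\mathbf y$, and it vanishes when $x_j^\star>0$. By Gaussian isoperimetry [20], the $\delta$-neighborhood of a set of measure $p$ has measure at least $\Psi_\delta(p)$. This proves the lower bound.

For the upper bound, take $\tau>\delta/\gamma_j$ and $\mathbf y'=\mathbf y+\tau\mathbf a_j$. Let $\mathbf x,\mathbf x'$ be the solutions for $\mathbf y,\mathbf y'$. The residual changes by $\mathbf u=\tau\mathbf a_j+\mathbf A(\mathbf x-\mathbf x')$. Monotonicity of $\partial\|\cdot\|_1$ gives $\langle\mathbf A(\mathbf x-\mathbf x'),\mathbf u\rangle\le0$, so

$$\|\mathbf u\|_2^2\le\tau\,\mathbf a_j^{\mathsf T}\mathbf u=\tau(M_j-M_j')\le\tau M_j .$$

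Suppose that $M_j\le\delta$ and that $\mathbf x$ is $s$-sparse. Then $x_j\ge0$, because $x_j<0$ would force $M_j=2\lambda$. If $\mathbf x'$ were $s$-sparse with $x_j'\le0$, we would have $\|\mathbf u\|_2^2\ge\gamma_j\tau^2>\tau\delta$, a contradiction.

Hence $\mathbf y'$ lies in a fixed set whose probability under the law of $\mathbf y$ is at most $p_j+\eta$. By the Neyman–Pearson lemma, this happens with probability at most $\Psi_\tau(p_j+\eta)$. Add $\eta$ for the event that $\mathbf x$ is not $s$-sparse, and let $\tau\downarrow\delta/\gamma_j$. □

The opposite constraint is handled by replacing $\mathbf a_j$ with $-\mathbf a_j$. A coordinate that survives the Gap Safe test of [4] at gap $g$ has one of its two margins at most $2\sqrt{2g}$. For $g<\lambda^2/2$, $K=\mathbb E\|\mathbf x^\star\|_0$ and $\gamma=\min_j\gamma_j$, the mean number of survivors is therefore at most

$$2n\,\Psi_{2\sqrt{2g}/\gamma}\big(K/(2n)+\eta\big)+2n\eta .$$

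## 5. CONCLUSION

We have bounded the number of coordinates left by safe screening in sparse KL regression, using only the randomness of the Poisson observation model. For sparse solutions, separated columns and small leverage, the gap needed to isolate the support depends polynomially on the support size and only logarithmically on the number of columns.

The bounds take the sparsity level $s$ as an input and require $\lambda$ to be fixed independently of the data. Two questions remain open: whether the discreteness term $hD$ can be reduced toward the necessary order $h$, and whether the lower bound of Theorem 3 has a Poisson counterpart for every dictionary.
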